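# Exact Risk of Projection Pursuit under ℓ₁ Control, and the Limits of ℓ₁-Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to within constant factors, the minimax squared error for convex combinations of arbitrarily many ridge functions with Hölder profiles of order α. The inputs lie in the unit ball of a fixed dimension $d\ge2$ and the noise is Gaussian. For $\alpha>1/2$ the rate is $n^{-(d+2\alpha-1)/(2d+2\alpha-1)}$, and ℓ₁-penalized least squares attains it. For $\alpha<1/2$ it is $n^{-2\alpha/(2\alpha+1)}$, the rate for a single ridge function. At $\alpha=1/2$ it is $n^{-1/2}$ for uniform inputs and $n^{-1/2}\log n$ for the worst input distribution. For $\alpha<1/2$ we also construct, for each large $n$, an input distribution and a target on which ℓ₁-penalized least squares over the full library, with equal weights, has risk at least of order $n^{-\alpha}$ however its multiplier is chosen. That order is sharp.

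# Chapter 1. Introduction

Projection pursuit regression [7] fits a sum of ridge functions $\phi(a^Tx)$, learning both the directions $a$ and the profiles $\phi$. When the number of terms is unrestricted, it is natural to control the ℓ₁ norm of their coefficients. Huang [10, Section 7.4] applies his theory of penalized least squares to this library, with Hölder profiles of order $\alpha\le1$. For libraries of infinite metric dimension his bound has half the exponent available for a single term, which here gives $n^{-\alpha/(2\alpha+1)}$. For $\alpha=1$ he obtains a better rate by comparison with step functions.

We ask how far this bound can be improved. There are three objectives:

1. To find the best rate available to any estimator, including logarithmic factors.
2. To decide whether that rate is the same for uniform inputs and for arbitrary inputs, which Huang's theory allows.
3. To find the best rate available to ℓ₁-penalized least squares itself.

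## 1.1 Problem Description and Setting

Part of the analysis covers projections of any rank $q$ with $1\le q<d$. Ridge functions are the case $q=1$.

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. Fix $\alpha>0$ and put $\ell=\lceil\alpha\rceil-1$. Let $\Phi$ consist of the functions on $\mathbb R^q$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by 1, and whose derivatives of order $\ell$ are Hölder with exponent $\alpha-\ell$ and constant 1. The library is
$$\mathcal H=\{x\mapsto\phi(Ax):\ \phi\in\Phi,\ A\in\mathbb R^{q\times d},\ AA^T=I\}.$$
It is symmetric and compact in $C(\mathcal X)$. Its closed convex hull $\mathcal F$ is the set of functions of variation at most 1 with respect to $\mathcal H$, with unit weights.

We observe $Y_i=f^*(X_i)+\epsilon_i$ for $1\le i\le n$, where $n\ge2$. The $X_i$ are independent with distribution $P$ on $\mathcal X$, and the $\epsilon_i$ are independent standard normal variables, independent of the inputs. The minimax risk is
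$$R_n(P)=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_P^2 ,$$
where $\|\cdot\|_P$ is the $L_2(P)$ norm. The infimum allows knowledge of $P$, although none of our estimators uses it.

Write $P_0$ for the uniform distribution on $\mathcal X$, and $P_n$, $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the empirical distribution, inner product and norm. Positive constants $c,C$ depend only on $d,q,\alpha$.

For a compact symmetric library $\mathcal G$ and $\lambda>0$, an *ℓ₁-penalized least squares estimator* is a finite combination $\hat f=\sum_{h\in\mathcal G}\beta_hh$ minimizing
$$\Big\|Y-\sum_h\beta_hh\Big\|_n^2+\lambda\sum_h|\beta_h|. \tag{1.1}$$
Minimizers exist by compactness and Carathéodory's theorem. By symmetry we take $\beta_h\ge0$, and we write $v=\sum_h\beta_h$.

## 1.2 Summary of Conclusions

Define
$$r_n=\begin{cases}n^{-2\alpha/(2\alpha+q)},&\alpha<q/2,\\ n^{-1/2}\log n,&\alpha=q/2,\\ n^{-(d+2\alpha-q)/(2d+2\alpha-q)},&\alpha>q/2.\end{cases}$$
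For $\alpha\ne q/2$ we show that $R_n(P_0)\asymp\sup_PR_n(P)\asymp r_n$.

For ridge functions we obtain all of the following orders. The last column is the worst risk of (1.1) over $P$ and $f^*$, with $\mathcal G=\mathcal H$ and the best rule for choosing $\lambda$. A worst $P$ may depend on $n$.

| $q=1$ | $R_n(P_0)$ | $\sup_PR_n(P)$ | ℓ₁-penalized least squares |
|---|---|---|---|
| $\alpha<1/2$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-\alpha}$ |
| $\alpha=1/2$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |
| $\alpha>1/2$ | $n^{-\frac{d+2\alpha-1}{2d+2\alpha-1}}$ | $n^{-\frac{d+2\alpha-1}{2d+2\alpha-1}}$ | $n^{-\frac{d+2\alpha-1}{2d+2\alpha-1}}$ |

Thus the exponent $\alpha/(2\alpha+1)$ can always be improved. For $\alpha<1/2$, a better analysis of the same estimator raises it to $\alpha$ and no further. Restricting (1.1) to a suitable finite subset of $\mathcal H$ then recovers the minimax rate.

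## 1.3 Relation to Earlier Work

**Convex hulls.** Carl, Kyrezi and Pajor [4] bound the entropy of a convex hull in terms of the entropy of the generating set. Together with Yang and Barron [20], their results already yield the order of $R_n(P_0)$ when $\alpha<q/2$. For $\alpha>q/2$ they yield only the exponent $1/2$. Gao [8] showed that the hull of a set with entropy $u^{-2}$ in a Hilbert space has entropy at most of order $u^{-2}\log^2(1/u)$, and constructed a set attaining this. We find that Hölder ridge functions of order $1/2$ attain Gao's bound for the worst $P$, while under Lebesgue measure their hull has no logarithm.

**Ridge combinations.** Candès [3] studies classes defined through Besov norms of the Radon transform, where a shift of smoothness by $(d-1)/2$ already appears. Klusowski and Barron [12] give lower bounds for fixed activation functions. For integer $\alpha$ and $q=1$, the class $\mathcal F$ lies, up to polynomials, in a variation ball of the activation $t_+^{\alpha-1}$. The upper exponent is known for those larger classes; see Siegel and Xu [18] and Parhi and Nowak [16]. Their lower bounds do not pass to the subclass $\mathcal F$. Yuan and Zhou [21] find a related change of regime in high-dimensional additive models, where the directions are the coordinate axes.

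**Failure of least squares.** Birgé and Massart [2], and Kur, Rakhlin and Guntuboyina [13], show that least squares can be suboptimal on large classes. Dalalyan, Hebiri and Lederer [6] and Pathak and Ma [17] construct finite designs on which tuning cannot repair the Lasso. In Chapter 5 the library is prescribed, and only the input distribution and the target are ours to choose.

The principal new conclusions are the lower bound for $\alpha>q/2$, the two exact rates at $\alpha=1/2$, and the lower bound for all multipliers.

## 1.4 Layout

Chapter 2 proves upper bounds for penalized estimators, and Chapter 3 proves lower bounds for all estimators. Chapter 4 treats ridge functions of order $1/2$. Chapter 5 constructs the example for ℓ₁ penalization, and Chapter 6 notes what remains open. Two lemmas are deferred to the appendix.

# Chapter 2. Risk Bounds for ℓ₁-Penalized Estimators

In this chapter we find how small the multiplier may be taken, uniformly over input distributions.

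## 2.1 Standard tools

**(A) Entropy** [19, Chapter 2.7]. A bounded ball in the Hölder space of order $s$ on a fixed cube of $\mathbb R^p$ has a supremum-norm $u$-net of log cardinality $O(u^{-p/s})$. Discretizing $A$ as well shows that, in supremum norm on $\mathcal X$,
$$\log N(u,\mathcal H)\le Cu^{-q/\alpha}. \tag{2.1}$$

**(B) Chaining and concentration** [19, Chapter 2.2 and Appendix A.2]. Let $G\subset\mathbb R^n$ satisfy $\sup_{g\in G}\|g\|_n\le b$, with log covering numbers $H(u)$ in that norm. For a standard normal vector $\xi$, put $W=\sup_{g\in G}\langle\xi,g\rangle_n$. Then, for $0\le u_0\le b$ and $t>0$,
$$\mathbb EW\le Cu_0+\frac C{\sqrt n}\int_{u_0}^b\sqrt{H(u)}\,du,\qquad \mathbb P\{W>\mathbb EW+t\}\le e^{-nt^2/(2b^2)}.$$

**(C) Contraction** [15]. Let $\sigma_i$ be independent random signs, let $\varphi$ be $L$-Lipschitz, and let $J$ be any function on the index set. Then
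$$\mathbb E\sup_u\Big\{\sum_i\sigma_i\varphi(u_i)+J(u)\Big\}\le\mathbb E\sup_u\Big\{L\sum_i\sigma_iu_i+J(u)\Big\}.$$

**(D) Finite classes** [1], [10, Section 2.3.2]. If $f^*$ and all members of a fixed finite class $\mathcal N$ are bounded by 1, least squares over $\mathcal N$ has risk at most
$$C\Big(\min_{f\in\mathcal N}\|f-f^*\|_P^2+\frac{1+\log|\mathcal N|}n\Big).$$

## 2.2 The noise level of the library

For $\alpha<q/2$, let $\mathcal H_n\subset\mathcal H$ be a symmetric supremum-norm net of precision $\eta=\sqrt{r_n}$, with $\log|\mathcal H_n|\le C\eta^{-q/\alpha}$. We consider three pairs $(\mathcal G,\rho)$:

1. $\alpha\ge q/2$, with $\mathcal G=\mathcal H$ and $\rho=r_n$.
2. $\alpha<q/2$, with $\mathcal G=\mathcal H$ and $\rho=n^{-\alpha/q}$.
3. $\alpha<q/2$, with $\mathcal G=\mathcal H_n$ and $\rho=r_n$.

The next lemma combines chaining with the removal of a linear subspace, a device used in [10, Theorem 4.2].

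**Lemma 2.1.** *In each case, for any $n$ points of $\mathcal X$, there is an orthogonal projection $Q$ of $\mathbb R^n$, of rank at most $Cn\rho$, such that $W=\sup_{h\in\mathcal G}\langle\xi-Q\xi,h\rangle_n$ satisfies*
$$\mathbb EW\le C_1\rho,\qquad\mathbb P\{W>2C_1\rho\}\le e^{-c\log^2n}.$$
*If $\alpha\le q/2$, one may take $Q=0$.*

**Proof:** Suppose first that $\alpha>q/2$, and put $\delta=n^{-1/(2d+2\alpha-q)}$. Let $Q$ project onto the evaluation vectors of piecewise polynomials of degree $\ell$ on a cubic grid of side $\delta$. Its rank is at most $C\delta^{-d}=Cn\rho$.

By Taylor's theorem, $(I-Q)\mathcal H$ has radius at most $C\delta^\alpha$. Since $I-Q$ is a contraction, its entropy obeys (2.1). Hence (B) gives
$$\mathbb EW\le Cn^{-1/2}\delta^{\alpha-q/2}=C\rho.$$

For $\alpha\le q/2$, take $Q=0$ and $b=1$. If $\mathcal G=\mathcal H$, apply (B) with $u_0=n^{-\alpha/q}$. This gives $Cn^{-\alpha/q}$ when $\alpha<q/2$, and $Cn^{-1/2}\log n$ when $\alpha=q/2$. In case 3, $H(u)\le C\max(u,\eta)^{-q/\alpha}$, so $\mathbb EW\le Cn^{-1/2}\eta^{1-q/(2\alpha)}=C\eta^2$.

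In every case $b/\sqrt n\le C\rho/\log n$, which gives the tail bound. ∎

## 2.3 The risk bound

**Theorem 2.2.** *In each of the three cases, the estimator (1.1) with $\lambda=8C_1\rho$ satisfies*
$$\sup_P\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_P^2\le C\rho .$$

**Remark:** Truncating $\hat f$ at any level $B'\ge1$, as in [10], can only decrease its loss.

**Proof:** Choose a finite convex combination $f_0$ of members of $\mathcal G$ with $\|f_0-f^*\|_\infty^2\le4\rho$, and put $g=\hat f-f_0$. Condition on the inputs and apply Lemma 2.1 with $\xi=\epsilon$. Comparison with $f_0$ in (1.1) gives
$$\|\hat f-f^*\|_n^2+\lambda v\le4\rho+\lambda+2\|Q\epsilon\|_n\|g\|_n+2W(v+1).$$
Also $\frac12\|g\|_n^2\le\|\hat f-f^*\|_n^2+4\rho$. On the event $W\le\lambda/4$ it follows that
$$\tfrac14\|g\|_n^2+\tfrac12\lambda v\le8\rho+\tfrac32\lambda+4\|Q\epsilon\|_n^2 .$$

Off that event, comparison with the zero function gives $\|g\|_n^2+\lambda v\le C(1+\|\epsilon\|_n^2)$. We have $\mathbb E\|Q\epsilon\|_n^4\le C\rho^2$ and $\rho\ge c/n$. The Cauchy–Schwarz inequality and the tail bound for $W$ therefore yield
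$$\mathbb E\big[(\|g\|_n^2+\lambda v)^2\mid X_1,\dots,X_n\big]\le C\rho^2. \tag{2.2}$$

To pass to $L_2(P)$, let
$$M=\sup_{u\in\operatorname{conv}\mathcal G}\{\|u\|_P^2-2\|u\|_n^2\}\ge0 .$$
Since $g/(v+1)\in\operatorname{conv}\mathcal G$, we have $\|g\|_P^2\le2\|g\|_n^2+(v+1)^2M$. The variable $M$ depends only on the inputs, so by (2.2) it suffices to prove $\mathbb EM\le C\rho$.

We symmetrize while keeping a negative quadratic term, as in [14]. If $P_n'$ is the empirical distribution of an independent sample, then
$$P_n'-2P_n=\tfrac32(P_n'-P_n)-\tfrac12(P_n'+P_n).$$
Exchanging sample pairs at random and then applying (C), with $|u|\le1$, gives
$$\mathbb EM\le\mathbb E\sup_u\{3\langle\sigma,u^2\rangle_n-\|u\|_n^2\}\le\mathbb E\sup_u\{6\langle\sigma,u\rangle_n-\|u\|_n^2\}.$$
By Jensen's inequality we may replace $\sigma$ by $\sqrt{\pi/2}\,\xi$. Splitting $\xi$ along $Q$ bounds the result by $16\,\mathbb E\|Q\xi\|_n^2+8\,\mathbb EW\le C\rho$. ∎

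# Chapter 3. Lower Bounds for All Estimators

Radon inversion writes a sum of signed bumps as an average of functions of projections. With random signs, cancellation makes the resulting profiles small at most points. A Hölder bound must hold at every point, so we truncate the profiles and control the resulting error by Bessel's inequality.

## 3.1 Sums of bumps as averages of library terms

Let $\mathbb E_A$ denote expectation over a uniformly distributed $q\times d$ matrix with orthonormal rows. Lemma 7.1 supplies a real, even, smooth function $\psi$ on $\mathbb R^q$ such that $|\partial^j\psi(t)|\le C_j(1+|t|)^{-q-1}$ for every multi-index $j$, and such that
$$\Psi(x)=\mathbb E_A\int\psi(t)\psi(t-Ax)\,dt$$
is continuous, equals 1 at the origin, and vanishes for $|x|\ge1$.

For a positive integer $m$, put
$$Z=(dm)^{-1}\{0,\dots,m-1\}^d,\qquad N=m^d,\qquad K_0=2dm.$$
For $K\ge K_0$, the bumps $\Psi(K(x-z))$, $z\in Z$, vanish outside disjoint open balls contained in $\mathcal X$.

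**Lemma 3.1.** *Let $0<\theta<1$ and $K_0\le K\le2dN^{1/q}$. For each $\sigma\in\{-1,1\}^Z$ there is a function $F_{\sigma,K}(x)=\mathbb E_A\phi_A(Ax)$ whose profiles satisfy*
$$\|\partial^j\phi_A\|_\infty\le C_j\theta^{-1}\sqrt N\,K^{|j|-q/2}. \tag{3.1}$$
*For uniformly random $\sigma$, the error $\Delta_\sigma=F_{\sigma,K}-\sum_z\sigma_z\Psi(K(\cdot-z))$ satisfies*
$$\mathbb E_\sigma\sum_{z\in Z}\Delta_\sigma(z)^2\le\theta^2N,\qquad\mathbb E_\sigma\int_{\mathbb R^d}\Delta_\sigma^2\le\theta^2NK^{-d}. \tag{3.2}$$

**Proof:** In the space $L_2(dA\,dt)$ define $e_x(A,t)=K^{q/2}\psi(K(t-Ax))$. Then $\langle e_x,e_z\rangle=\Psi(K(x-z))$. In particular, the $e_x$ are orthonormal as $x$ runs over any $1/K$-separated set.

Put $U=\sum_z\sigma_ze_z$. We bound its fourth moment by the energy argument familiar from projection theorems [11]. The convolution $\Theta=\psi^2*\psi^2$ is at most $C(1+|t|)^{-q-1}$. For $y\ne0$, the ratio $|Ay|^2/|y|^2$ has the Beta$(q/2,(d-q)/2)$ distribution, so $\mathbb P\{|Ay|\le s\}\le C(s/|y|)^q$. Integration by parts gives $\mathbb E_A\Theta(Ay)\le C|y|^{-q}$. Consequently
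$$\mathbb E_\sigma\|U\|_4^4\le3K^q\sum_{z,z'}\mathbb E_A\Theta(KA(z-z'))\le CNK^q+C\sum_{z\ne z'}|z-z'|^{-q}\le C_2N^2 .$$
The last step uses $K^q\le CN$ and $\sum_{i\le m}i^{d-1}(i/m)^{-q}\le Cm^d$, which holds because $q<d$.

Let $\bar U$ be $U$ truncated at level $\theta^{-1}\sqrt{C_2N}$. Pointwise, $(U-\bar U)^2\le\theta^2U^4/(C_2N)$. Hence $\mathbb E_\sigma\|U-\bar U\|_2^2\le\theta^2N$.

Define $F_{\sigma,K}(x)=\langle\bar U,e_x\rangle$. Its profiles are
$$\phi_A(s)=K^{q/2}\int\bar U(A,t)\,\psi(K(t-s))\,dt,$$
and differentiation under the integral proves (3.1).

Finally, $\Delta_\sigma(x)=\langle\bar U-U,e_x\rangle$. Bessel's inequality on $Z$ gives the first bound in (3.2). For the second, apply Bessel's inequality on $y+K^{-1}\mathbb Z^d$ and integrate over $y\in[0,1/K]^d$. ∎

If every $\phi_A$ belongs to $\Phi$, then the average $\mathbb E_A\phi_A(A\,\cdot)$ belongs to $\mathcal F$, by the Hahn–Banach and Fubini theorems.

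## 3.2 The minimax rate

We use the following form of Fano's inequality, proved as Lemma 7.2. Let $N\ge32$, let $b_1,\dots,b_N$ be orthogonal in $L_2(P)$ with common norm $\gamma/\sqrt N$, and let $f_\sigma\in\mathcal F$. Then
$$\mathbb E_\sigma\Big\|f_\sigma-\sum_i\sigma_ib_i\Big\|_P^2\le\frac{\gamma^2}{32}\quad\Longrightarrow\quad R_n(P)\ge c\min\Big(\gamma^2,\frac Nn\Big). \tag{3.3}$$

**Theorem 3.2.** *For every $\alpha>0$, $R_n(P_0)\ge cn^{-2\alpha/(2\alpha+q)}$. If $\alpha\ne q/2$, then*
$$cr_n\le R_n(P_0)\le\sup_PR_n(P)\le Cr_n .$$

**Proof:** The upper bound is Theorem 2.2.

The first assertion is the classical bound for one fixed projection. Take $N=m^q$ disjoint smooth bumps in the first $q$ coordinates, of width $c/m$ and height of order $m^{-\alpha}$, within distance $1/2$ of the origin. The marginal density is bounded above and below there. We can therefore choose the heights so that the norms are equal and every signed sum lies in $\mathcal H$. Apply (3.3) with $\gamma\asymp m^{-\alpha}$ and $m\asymp n^{1/(2\alpha+q)}$.

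Now let $\alpha>q/2$. Use Lemma 3.1 with $K=K_0$ and $\theta^2=\min(1,\|\Psi\|_2^2)/32$, and set
$$f_\sigma=c\,\theta N^{-1/2}K^{q/2-\alpha}F_{\sigma,K}.$$
By (3.1), derivatives of order $i\le\ell+1$ of its profiles are at most $cCK^{i-\alpha}$. Increments of the derivatives of order $\ell$ are therefore at most
$$cCK^{\ell-\alpha}\min(1,K|s-t|)\le cC|s-t|^{\alpha-\ell}.$$
For small $c$, it follows that $f_\sigma\in\mathcal F$.

Let $b_z$ be the same multiple of $\Psi(K(\cdot-z))$. These functions are orthogonal in $L_2(P_0)$ and have equal norms. The second bound in (3.2) verifies the hypothesis of (3.3), with $\gamma^2\asymp m^{q-2\alpha-d}$. For $m\asymp n^{1/(2d+2\alpha-q)}$, both $\gamma^2$ and $N/n$ are of order $r_n$. ∎

**Remark:** For $q=\alpha=1$ the exponent is $(d+1)/(2d+1)$. This is also the exponent given by the entropy of the hull of half-space indicators [18]. So the inclusion of Lipschitz ridge combinations in that hull, noted in [10], loses nothing in rate.

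# Chapter 4. Ridge Functions of Critical Smoothness

Throughout this chapter $q=1$ and $\alpha=1/2$. Here every scale in Lemma 3.1 contributes equally, and the input distribution determines whether the contributions accumulate.

**Theorem 4.1.**

*(a) $\sup_PR_n(P)\asymp n^{-1/2}\log n$.*

*(b) There is an estimator whose risk on $\mathcal F$ is at most $C(1+\|p\|_\infty)n^{-1/2}$ whenever $P$ has a bounded Lebesgue density $p$. In particular, $R_n(P_0)\asymp n^{-1/2}$.*

## 4.1 Inputs on a grid

**Proof of (a):** The upper bound is Theorem 2.2. For the lower bound, let $P$ be uniform on $Z$. Put $\theta^2=1/32$ and $J=1+\lfloor(d-1)\log_2m\rfloor$. The scales $K_j=2^jK_0$, $0\le j<J$, are all admissible in Lemma 3.1. Using the same signs at every scale, define
$$f_\sigma=c\,\theta N^{-1/2}\sum_{j<J}F_{\sigma,K_j}.$$

In each direction, the profile of $f_\sigma$ is bounded by $cC\sum_jK_j^{-1/2}$. Its increments are at most
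$$cC\sum_j\min\big(K_j^{-1/2},\,K_j^{1/2}|s-t|\big)\le cC'|s-t|^{1/2}.$$
Thus $f_\sigma\in\mathcal F$ for a constant $c$ independent of $J$.

Put $\gamma=c\theta J/\sqrt N$ and $b_z=\gamma1_{\{z\}}$. On $Z$, the sum of bumps equals $\sigma$ at every scale. The first bound in (3.2) and Minkowski's inequality give
$$\mathbb E_\sigma\Big\|f_\sigma-\sum_z\sigma_zb_z\Big\|_P^2\le\theta^2\gamma^2.$$
By (3.3), $R_n(P)\ge c\min\{(\log N)^2/N,\ N/n\}$. Take $N\asymp\sqrt n\log n$. ∎

## 4.2 Inputs with a bounded density

Under Lebesgue measure, different scales and different groups of directions are nearly orthogonal. We use this in a tree code, in the manner of [5], where the tree partitions the sphere of directions.

**Lemma 4.2.** *For every integer $N\ge1$, the class $\mathcal F$ is covered by $e^{CN}$ balls of radius $CN^{-1/2}$ in $L_2(\mathcal X,dx)$.*

**Proof:** *Step 1: scales and cells.* Choose an even Schwartz function $k$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $k_j(t)=2^jk(2^jt)$. For $\phi\in\Phi$, set $\phi_0=\phi*k_0$ and $\phi_j=\phi*(k_j-k_{j-1})$ for $j\ge1$.

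Then $\phi=\sum_j\phi_j$ uniformly. Since $k_j-k_{j-1}$ and its derivatives have integral zero,
$$\|\phi_j^{(i)}\|_\infty\le C_i2^{j(i-1/2)}. \tag{4.1}$$
The spectrum of $\phi_j$ lies in $I_j=\{2^{j-1}\le|\omega|\le2^{j+1}\}$ for $j\ge1$, and in $I_0=[-2,2]$ for $j=0$.

A *cell* $D$ of level $j=j(D)\ge0$ is a nonempty intersection of the unit sphere with a half-open dyadic cube of side $2^{-j}$. Cells of different levels are regarded as distinct. They form a forest with at most $C$ roots and at most $2^d$ children per cell. Let
$$\mathcal B_D=\operatorname{conv}\{x\mapsto2^{j/2}\phi_j(a^Tx):\ \phi\in\Phi,\ a\in D\}.$$
This set contains zero, and its members are bounded by $C$ on $\mathbb R^d$.

*Step 2: near orthogonality.* Choose a Schwartz function $\chi$ with spectrum in the unit ball and $\chi\ge1$ on $\mathcal X$. Put $\|u\|_\chi=\|\chi u\|_{L_2(\mathbb R^d)}$. For $u_D$ in the span of $\mathcal B_D$, the spectrum of $\chi u_D$ lies within distance 1 of $\{\omega a:\omega\in I_j,\ a\in D\}$.

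A frequency $\zeta$ belongs to at most $C$ of these neighborhoods. Indeed, for $j\ge2$, membership forces $2^{j-2}\le|\zeta|\le2^{j+2}$, and forces $D$ to come within $2^{2-j}$ of $\pm\zeta/|\zeta|$. There are at most $C$ cells with $j\le1$. By Plancherel's theorem,
$$\Big\|\sum_Du_D\Big\|_\chi^2\le C\sum_D\|u_D\|_\chi^2. \tag{4.2}$$

*Step 3: a net for one cell.* We claim that for $t\ge1$, the set $\mathcal B_D$ contains a $(C/t)$-net in $\|\cdot\|_\chi$ of log cardinality at most $C2^j\sqrt t$.

Rotate so that the first coordinate vector lies in $D$, and write $x=(2^{-j}y_1,y_2,\dots,y_d)$. For $a\in D$, the gradient of $a^Tx$ with respect to $y$ has norm at most $C2^{-j}$. By (4.1), members of $\mathcal B_D$ have all $y$-derivatives through order $4d$ bounded by $C$.

Let $L=t^{1/(4d)}$. The ball $|x|\le L$ is covered by $C2^jL^d$ unit cubes in $y$. By (A), approximation to precision $1/t$ costs at most $Ct^{1/4}$ in log cardinality on each cube, for a total of $C2^j\sqrt t$. Outside the ball, $\int_{|x|>L}\chi^2\le CL^{-8d}=Ct^{-2}$. Choosing one member of $\mathcal B_D$ from each nonempty class of this cover proves the claim.

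*Step 4: the code.* It suffices to cover finite convex combinations $f$ of library terms. Their weights define a probability measure $\mu$ on directions, and
$$f=\sum_D2^{-j(D)/2}\mu(D)\,u_D,\qquad u_D\in\mathcal B_D,$$
with uniform convergence when summed by levels.

Put $t_D=N\mu(D)2^{-j(D)}$. Call $D$ *heavy* if $t_D\ge1$, and *light* otherwise. Along the chain of cells containing a given direction, $t_D$ decreases by a factor of at least two at each step. Summing geometric series along each chain and integrating against $\mu$ gives
$$\sum_{\rm light}\mu(D)t_D\le2,\qquad\sum_{\rm heavy}\mu(D)t_D^{-1/2}\le4 .$$
Equivalently,
$$\sum_{\rm light}2^{-j(D)}\mu(D)^2\le\frac2N,\qquad\sum_{\rm heavy}2^{j(D)}\sqrt{t_D}\le4N. \tag{4.3}$$

Discard the light terms. By (4.2) and (4.3), the squared error is at most $C/N$.

For a heavy cell put $m_D=\lceil t_D\rceil$. Its term equals $2^{j/2}N^{-1}m_Du_D'$, where $u_D'=(t_D/m_D)u_D\in\mathcal B_D$. Replace $u_D'$ by a nearest member of the net of Step 3 with $t=m_D$. By (4.2), the total squared error of these replacements is at most $CN^{-2}\sum_{\rm heavy}2^{j(D)}\le C/N$.

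It remains to count the approximations. There are at most $4N$ heavy cells, and the parent of a heavy cell is heavy. Listing the heavy roots, and then the heavy children of each heavy cell, takes $CN$ bits. A prefix code for $m_D$ takes at most $1+2\log_2m_D$ bits, and the net element takes at most $C2^{j(D)}\sqrt{m_D}$ bits. By (4.3), the total is at most $CN$. ∎

**Proof of Theorem 4.1(b):** Take $N=\lceil\sqrt n\rceil$. Move the centers in Lemma 4.2 into $\mathcal F$, which at most doubles the radius, and apply (D) to the resulting finite class. The lower bound for $P_0$ is the first assertion of Theorem 3.2. ∎

# Chapter 5. A Lower Bound for Every Multiplier

We now show that the rate $n^{-\alpha}$ in case 2 of Theorem 2.2 is sharp for ridge functions. The inputs lie on two nearby parallel segments, and the target distinguishes the segments. Terms oriented along the segments fit the noise so well that the criterion prefers them to the terms needed for the target.

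**Theorem 5.1.** *Let $q=1$ and $0<\alpha<1/2$. For every sufficiently large $n$ there are $P$ and $f^*\in\mathcal H$ such that the following holds with probability at least $1/2$. For all $\lambda>0$, all minimizers $\hat f$ of (1.1) with $\mathcal G=\mathcal H$, and all truncation levels $B'\in[1,\infty]$, the truncated fit satisfies*
$$\|T\hat f-f^*\|_P^2\ge cn^{-\alpha}.$$

**Remark:** One event serves for all $\lambda$. The conclusion therefore covers cross-validated multipliers, and even multipliers chosen with knowledge of $f^*$.

**Proof:** Put $\rho=n^{-\alpha}$, $s=n^{-1/2}$ and $\kappa=s^\alpha/2=\sqrt\rho/2$. Let $P$ be uniform on the $2n$ points
$$(t_k,\pm s,0,\dots,0),\qquad t_k=k/n-1/2,\quad1\le k\le n.$$
Let $f^*(x)=\kappa\max\{-1,\min(1,x_2/s)\}$, which belongs to $\mathcal H$. On the support of $P$ it equals $\kappa\nu$, where $\nu(x)=\operatorname{sgn}(x_2)$. Truncation at level 1 has the smallest loss among the levels considered, so take $B'=1$.

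*Step 1: the event.* For a support point $z$, put $w_z=\sum_{i:X_i=z}(1+|\epsilon_i|)^2$. For a suitable $C_0\ge1$ and large $n$, the following hold together with probability at least $1/2$.

- **(E1)** For all $h\in\mathcal H$, each of $|\langle\epsilon,h\rangle_n|$, $|\langle\epsilon,\nu h\rangle_n|$ and $|(P_n-P)(\nu h)|$ is at most $C_0\rho$.
- **(E2)** $n^{-1}\sum_zw_z^2\le C_0$ and $\max_zw_z\le1/\kappa$.
- **(E3)** Some $h_0\in\mathcal H$ depending only on $x_1$ satisfies $\|h_0\|_\infty\le\rho/2$ and $\langle\epsilon,h_0\rangle_n\ge\rho/16$.

For (E1), Lemma 2.1 bounds the expectations of the first two suprema by $C\rho$. The same bound holds for the third after symmetrization and comparison of random signs with Gaussians. Then apply Markov's inequality.

For (E2), the number of observations at $z$ is Binomial$(n,1/(2n))$, so every moment of $w_z$ is bounded uniformly in $n$. Apply Markov's inequality, using a high moment and a union bound for the maximum.

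For (E3), assign to $t_k$ the value $\frac\rho2\operatorname{sgn}\big(\sum_{i:X_{i1}=t_k}\epsilon_i\big)$, interpolate linearly, and extend by constants. Increments over a distance $u$ are at most $\rho\min(1,nu)\le u^\alpha$, so this defines a member of $\mathcal H$. With probability tending to one, at least $n/4$ of the $t_k$ occur exactly once, and the corresponding $|\epsilon_i|$ sum to at least $n/8$.

We work on this event from now on. Write
$$\Delta=\hat f-f^*,\qquad\hat\epsilon=Y-\hat f,\qquad\Gamma=\frac1n\sum_i(1+|\epsilon_i|)\,|\Delta(X_i)|.$$
Optimality in (1.1) gives
$$\langle\hat\epsilon,h\rangle_n\le\lambda/2\ \text{ for all }h\in\mathcal H,\quad\text{with equality if }\beta_h>0. \tag{5.1}$$
Since the constant 1 belongs to $\mathcal H$, it follows from (5.1) and (E1) that
$$\frac{\lambda v}2+\|\Delta\|_n^2=\langle\epsilon,f^*\rangle_n+\langle\epsilon-f^*,\Delta\rangle_n\le C_0\kappa\rho+\Gamma. \tag{5.2}$$

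*Step 2: $\Gamma\ge c\kappa$.* We may suppose $\Gamma\le\kappa$. For large $n$, (E3) then gives
$$\lambda/2\ge\langle\hat\epsilon,h_0\rangle_n\ge\rho/16-\rho\Gamma/2\ge\rho/20. \tag{5.3}$$

Define $\tau$ by $\tau^\alpha=1/(160C_0)$. On the support of $P$, a term $h(x)=\phi(a^Tx)$ decomposes as
$$h=\phi_+(x_1)+\nu\,\phi_-(x_1),\qquad\phi_\pm(t)=\tfrac12\big[\phi(a_1t+a_2s)\pm\phi(a_1t-a_2s)\big].$$
Both $\phi_\pm$ have Hölder constant at most $|a_1|^\alpha$. Also $|\phi_+|\le1$ and $|\phi_-|\le2\kappa$.

**Case 1: some term with $\beta_h>0$ has $|a_1|\le\tau$.** For large $n$, $\phi_-\in\tau^\alpha\Phi$, so
$$|\langle\hat\epsilon,\nu\phi_-\rangle_n|\le\rho/160+2\kappa\Gamma.$$
The function $(1-\rho/4)\phi_+(x_1)+h_0/2$ has a profile bounded by 1, with Hölder constant at most $\tau^\alpha+1/2\le1$. It therefore belongs to $\mathcal H$. Apply (5.1) to this function and to $h$, and use (5.3):
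$$\frac\lambda2\ge\Big(1-\frac\rho4\Big)\Big(\frac\lambda2-\langle\hat\epsilon,\nu\phi_-\rangle_n\Big)+\frac\rho{40}.$$
Hence $\rho/40\le\rho\lambda/8+\rho/160+2\kappa\Gamma$.

Moreover $\lambda/2=\langle\hat\epsilon,h\rangle_n\le C_0\rho+\kappa$, so $\lambda\le1/20$ for large $n$. Thus $2\kappa\Gamma\ge\rho/80$, that is, $\Gamma\ge\kappa/40$.

**Case 2: every term with $\beta_h>0$ has $|a_1|>\tau$.** For such a term, $P(\nu h)=n^{-1}\sum_k\phi_-(t_k)$, which is within $\rho$ of $\int_{-1/2}^{1/2}\phi_-$. This integral is half the difference between the integrals of $\phi(a_1t)$ over two unit intervals displaced by at most $2s/\tau$. Its magnitude is therefore at most $2s/\tau$.

Since $s\le\rho$, (E1) gives $|\langle\nu,h\rangle_n|\le C\rho$. Using (5.3) and then (5.2),
$$\kappa=\langle\nu,f^*\rangle_n\le\Gamma+C\rho v\le\Gamma+C\lambda v\le C\Gamma+C\kappa\rho.$$
For large $n$, this again gives $\Gamma\ge c\kappa$.

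*Step 3: passage to the truncated population loss.* Let $e=\|T\hat f-f^*\|_P$. We may suppose $e\le\kappa$. Let $S$ be the set of support points at which $|\hat f|>1$. On $S$ we have $|T\hat f-f^*|\ge1/2$, so $|S|\le8ne^2$.

Use $|\Delta|\le|T\hat f-f^*|+|\hat f|1_S$, the Cauchy–Schwarz inequality and (E2) to obtain
$$\Gamma\le\sqrt{2C_0}\,e+\Big(\frac1n\sum_{z\in S}w_z\Big)^{1/2}\|\hat f\|_n\le\sqrt{2C_0}\,e+\sqrt{8e}\,\|\hat f\|_n .$$
By (5.2) and Step 2,
$$\|\hat f\|_n\le\kappa+\sqrt{C_0\kappa\rho+\Gamma}\le C\sqrt\Gamma.$$
So $\Gamma\le Ce+C\sqrt{e\Gamma}$, which implies $\Gamma\le Ce$. Step 2 now gives $e\ge c\kappa$, and $\kappa^2=n^{-\alpha}/4$. ∎

# Chapter 6. Concluding Comment

For ridge profiles with $\alpha<1/2$, arbitrarily many terms of bounded total weight can be estimated at the rate of one term. The criterion (1.1) attains this rate on a suitable net of the library. On the full library it can lose a power of $n$ at every multiplier. For $\alpha>1/2$ the full library may be used, and the resulting rate is optimal.

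Two questions remain. For $q\ge2$ and $\alpha=q/2$, our bounds leave a factor $\log n$ undetermined. Also, Theorem 5.1 concerns exact minimizers with equal weights, under a discrete input distribution that depends on $n$. We do not know whether the same loss occurs under $P_0$.

# Chapter 7. Appendix

## 7.1 Lemmas for Chapter 3

**Lemma 7.1.** *For $1\le q<d$, there is a function $\psi$ with the properties stated in Section 3.1.*

**Proof:** Take a nonzero smooth real radial function supported in $\{|x|<1/2\}\subset\mathbb R^d$. Apply the Laplacian $q$ times and normalize, obtaining $b$ with $\|b\|_2=1$. Define $\psi$ on $\mathbb R^q$ by
$$\hat\psi(\omega)=c_0|\omega|^{(d-q)/2}\,\hat b(\omega,0).$$
This is a real even Schwartz function multiplied by a power of $|\omega|$ with exponent greater than $2q$, and $2q\ge q+1$. Each $\omega^j\hat\psi$ therefore has continuous integrable derivatives through order $q+1$. This gives the stated decay of $\partial^j\psi$.

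By Plancherel's theorem,
$$\Psi(x)=(2\pi)^{-q}\int\hat\psi(\omega)^2\,\mathbb E_Ae^{i(A^T\omega)^Tx}\,d\omega .$$
The vector $A^T\omega$ is uniform on the sphere of radius $|\omega|$ in $\mathbb R^d$. The factor $|\omega|^{d-q}$ converts the radial volume element of $\mathbb R^q$ into that of $\mathbb R^d$. Hence $\Psi$ is a positive multiple of $\int_{\mathbb R^d}\hat b(\zeta)^2e^{i\zeta^Tx}d\zeta$, and so of $b*b$.

Choose $c_0$ so that $\Psi=b*b$. This function equals 1 at the origin and vanishes for $|x|\ge1$. ∎

**Lemma 7.2.** *The implication (3.3) holds.*

**Proof:** The class $\mathcal F$ is convex and contains zero. Multiplying all $f_\sigma$ and $b_i$ by a common factor at most 1, we may replace $\gamma^2$ by $\min\{\gamma^2,N/(200n)\}$.

By Markov's inequality, at least half of the sign vectors satisfy $\|f_\sigma-\sum_i\sigma_ib_i\|_P\le\gamma/4$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ vectors. We can therefore select at least $\frac12e^{N/8}$ of these sign vectors at pairwise distance greater than $N/4$. For any two of them,
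$$\gamma/2\le\|f_\sigma-f_{\sigma'}\|_P\le5\gamma/2 .$$

The Kullback–Leibler divergence between the corresponding data distributions is at most $25n\gamma^2/8\le N/64$. By Fano's inequality, any rule for identifying the selected vector has average error probability at least
$$1-\frac{N/64+\log2}{N/8-\log2}\ge\frac12 .$$
An estimate at distance less than $\gamma/4$ from the target identifies it correctly. Hence $R_n(P)\ge\gamma^2/32$ for the reduced value of $\gamma$. ∎
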